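# Generic Identifiability of Low Tensor Rank Learning from Noise-Free Recordings of One Neuron in a tanh Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) are fitted to neural recordings in order to infer how connectivity changes over learning. Most neurons are unrecorded and the inputs are unknown, so it is unclear whether the data determine the answer. We prove that they can, even when only one neuron is recorded. Our setting is a noise-free tanh network with a known time constant and analytic inputs, and the results hold for almost every weight change of tensor rank at most $R$.

If the true network has $n$ neurons, then every exact fit with $\tilde n$ neurons and $m$ freely chosen input signals contains the true network on all but at most $2m(1+\tilde n/n)$ trials. The weights of the fit are unrestricted. For $\tilde n\le n$, a common generic initial state and $m$ input channels per task condition, $4m$ trials per condition determine the entire weight tensor up to a signed permutation of the neurons. At any width, if $R\le n^2$ and there are enough trials, no exact fit has weight changes of lower tensor rank.

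The bound is optimal within a factor of four: for $\tilde n\ge n$ we construct exact fits that are wrong on $m\lceil\tilde n/n\rceil$ trials. For one free signal, invertible background weights and a sufficiently irregular true input, this is the exact maximum.

## 1 Introduction

Synaptic changes can rarely be measured across a circuit while an animal learns, so they have to be inferred from activity. Pellegrino, Cayco-Gajic and Chadwick [1] proposed stacking the weight matrices of successive trials into a tensor and fitting an RNN in which this tensor has low rank (an ltrRNN). A few components accounted for motor cortical activity during adaptation, which suggests that learning itself has low tensor rank.

This interpretation requires the fitted weights to be related to the true ones. An unrecorded neuron and an external input both reach a recorded neuron as an unknown current, and a flexible model can exchange one for the other. The authors of [1] identify this difficulty and respond by holding the inputs fixed across trials of the same condition. They do not prove that this removes the ambiguity. The same issue arises in deciding whether motor adaptation changes local connectivity or upstream input [2, 3].

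Here we determine, for noise-free tanh networks, how much a fit can hide in its inputs. Learning makes each trial a different function of time, and we show that a fixed number of input signals can absorb only a limited number of these functions.

**Main contributions.** We first bound the number of trials on which an exact fit can fail to contain the true network (Theorem 1). The bound holds for any analytic true inputs, any background connectivity and almost every low-tensor-rank change. It covers all fits, including degenerate and overparameterized ones. We then deduce that repeated trials determine the weight tensor when the fit is no wider than the true network, and its rank ($R\le n^2$) at any fixed width (Theorem 2). Finally, we show that the required number of trials must grow with the product of model width and input dimension (Theorem 3).

## 2 Inferring the weight tensor

**The true network.** On trial $k\in\{1,\dots,K\}$, a network of $n\ge2$ neurons follows

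$$\dot{\mathbf x}^{(k)}=-\mathbf x^{(k)}+W^{(k)}\phi(\mathbf x^{(k)})+\mathbf v^{(k)}(t),\qquad \mathbf x^{(k)}(0)=\mathbf x_0,\qquad y^{(k)}=M\phi(\mathbf x^{(k)}), \tag{1}$$

for $t\in[0,T]$, with $\phi=\tanh$. The currents $\mathbf v^{(k)}$ are arbitrary real analytic functions on $[0,T]$ and may be zero. We assume $\mathbf x_0\neq0$ and $0\ne M\in\mathbb R^{1\times n}$. Taking $M=(1,0,\dots,0)$ corresponds to recording one neuron. The weight tensor is

$$\mathbf W=W_0\otimes\mathbf 1+\sum_{r=1}^R\mathbf a_r\otimes\mathbf b_r\otimes\mathbf c_r,\qquad R\ge1. \tag{2}$$

The background $W_0$ is any matrix, and $W_0=0$ gives the model of [1]. "For almost all factors" refers to Lebesgue measure on $(\mathbf a_r,\mathbf b_r,\mathbf c_r)_{r\le R}$, with everything else fixed.

**Exact fits.** An *exact fit of width $\tilde n$* is a system of the form (1), with $\tilde n$ neurons, whose output equals $y^{(k)}$ on every trial. We mark its quantities with tildes. Its weights, readouts and initial states may all change arbitrarily between trials.

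The fit *uses $m$ free signals* if there are analytic functions $\tilde u_1,\dots,\tilde u_m$ such that each entry of each $\tilde{\mathbf v}^{(k)}$ is a linear combination of these functions, the constant $1$ and entries of the true currents. Not counting the true currents only strengthens our upper bounds. A model with $N_{\rm input}$ channels and $C$ conditions uses at most $CN_{\rm input}$ free signals, even if its input weights are plastic.

The *learning rank* of a fit is the least tensor rank of $\tilde{\mathbf W}-\tilde W_0\otimes\mathbf 1$ over all matrices $\tilde W_0$.

**Faithful fits.** Neurons can always be relabelled, flipped in sign or duplicated, and irrelevant neurons can be added. We therefore call a fit *faithful on trial $k$* if

$$\mathbf x^{(k)}=\Pi\tilde{\mathbf x}^{(k)},\qquad W^{(k)}=\Pi\tilde W^{(k)}S,\qquad M=\tilde M^{(k)}S,\qquad \Pi S=I_n. \tag{3}$$

Here $\Pi$ and $S$ have entries in $\{0,\pm1\}$. Each row of $\Pi$ has exactly one nonzero entry, each row of $S$ has at most one, and $\tilde x_j^{(k)}=S_{ji}x_i^{(k)}$ whenever $S_{ji}\ne0$.

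Thus every true neuron appears in the fit, and summing over its copies recovers the true weights. If $\tilde n\le n$, then (3) forces $\tilde n=n$, with $\Pi$ a signed permutation and $S=\Pi^T$.

**Why learning is needed.** Suppose that all trials are identical and that neuron 1 is recorded. Take any matrix $\tilde W$. Set $\tilde x_1=x_1$, let the other neurons evolve under this drive, and give neuron 1 the input $\dot x_1+x_1-(\tilde W\phi(\tilde{\mathbf x}))_1$. This is an exact fit with one free signal. Without variation over trials, the data exclude no weight matrix at all.

## 3 Related work

**Identifiability of neural networks.** Sussmann [4], Fefferman [5], and Vlačić and Bölcskei [6] recover feedforward tanh networks from the functions they compute. The closest earlier result is that of Albertini and Sontag [7]. They show that two recurrent networks satisfying genericity conditions, and having the same input-output map, agree up to relabelling and signs. Their inputs are known and can be chosen freely. In our problem the inputs are neither chosen nor observed, and the competing network selects its own.

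**Algebraic methods and repeated experiments.** Differential algebra is an established tool for identifiability [8], and RNNs can be embedded in rational systems [9]. We use such an embedding, together with results of Ax [10] and Rosenlicht [11]. Sontag [12] showed that $2r+1$ generic experiments with known inputs distinguish whatever is distinguishable among $r$ parameters. Our trial count depends instead on the number of unknown input functions and the ratio of the widths. Using several responses to a common unknown input is also the principle of blind identification of linear channels [13].

**Inferring weights from partial recordings.** Networks fitted to a subset of neurons can reproduce activity through the wrong mechanism [14]. Recent positive results treat linear dynamics [15, 16]. Ger and Barak [17] show that learning can expose otherwise invisible structure in low-rank RNNs. We know of no earlier identifiability theorem for a changing nonlinear network with both hidden neurons and unknown inputs.

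## 4 Repeated trials determine the weight tensor and its rank

**Relations between firing rates.** We first describe which relations can hold between the neurons of a network, given its inputs. Let $\mathcal M$ be the field of quotients of complex-valued analytic functions on an open real interval. A *base field* is a subfield $L\subset\mathcal M$ that contains $\mathbb C$, is closed under differentiation, and contains every element of $\mathcal M$ algebraic over it. Write $E_i=e^{2x_i}$ and $E^\ell=e^{2\ell\cdot\mathbf x}$ for $\ell\in\mathbb Z^n$.

**Lemma 1.** *Let $\mathbf x$ be a real solution of $\dot{\mathbf x}=-\mathbf x+W\phi(\mathbf x)+\mathbf v$, where $W$ is any real matrix and the real analytic currents lie in a base field $L$. Put $\Lambda_0=\{\ell\in\mathbb Z^n:E^\ell\in L\}$. Then*

$$\operatorname{trdeg}_L L(E_1,\dots,E_n)=n-\operatorname{rank}\Lambda_0,$$

*and $\ell\cdot\mathbf x\in L$ for every $\ell\in\Lambda_0$.*

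All algebraic relations between the $E_i$ therefore come from multiplicative ones. The lemma places no condition on $W$, so it applies to the true network and an arbitrary fit placed side by side.

**Main results.**

**Theorem 1.** *Consider the network (1)–(2). For almost all factors, and simultaneously for all $\tilde n\ge1$ and $m\ge0$, every exact fit of width $\tilde n$ with $m$ free signals is faithful on all but at most*

$$\frac{m\,(2n+2\tilde n-1)}{n} \tag{4}$$

*trials.*

For $\tilde n\le n$ and $m\ge1$, this is less than $4m$, whatever the size of the network. The main difficulty is that the free signals may encode the true activity of every trial. The proof shows that a fit of width $\tilde n$ can exploit this only through the first $2n+2\tilde n-1$ Taylor coefficients of each signal at a given time.

**Theorem 2.** *For almost all factors, the following hold.*

1. *Suppose the $|x_{0,i}|$ are nonzero and distinct, the true currents depend only on task condition, and each condition occurs on at least $4m$ trials, where $m\geq1$. Consider an exact fit with $\tilde n\le n$, an initial state common to all trials, and currents $\tilde B\tilde{\mathbf u}(t)$, where $\tilde{\mathbf u}(t)\in\mathbb R^m$ is analytic and depends only on condition. Then $\tilde n=n$, and a single signed permutation $\Pi$ satisfies*
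$$W^{(k)}=\Pi\tilde W^{(k)}\Pi^T,\qquad \mathbf x^{(k)}=\Pi\tilde{\mathbf x}^{(k)},\qquad \mathbf v^{(k)}=\Pi\tilde{\mathbf v}^{(k)}\qquad\text{for all }k.$$

2. *Suppose $R\le n^2$ and $K\ge 2m(1+\tilde n/n)+\tilde n^2+2\tilde nR$. Then every exact fit of width $\tilde n$ with $m$ free signals has learning rank at least $R$.*

3. *In the setting of claim 1, consider models of width $n$ that need not fit exactly. Require their parameters to obey a fixed bound, and their inputs to be holomorphic with a fixed bound on a fixed complex neighbourhood of $[0,T]$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If the output error on each trial is at most $\delta$ on a $\delta$-dense set of times, then $\tilde{\mathbf W}$ is within $\varepsilon$ of $\mathbf W$ after a signed permutation.*

Claim 1 shows that condition-specific inputs do remove the ambiguity, in this idealized setting. Claim 2 shows that, with enough trials, extra neurons cannot make learning look lower rank than it is. For $R=1$, it says that plastic input weights, readouts and initial states cannot together imitate recurrent plasticity.

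Weights produced by gradient descent are not freely chosen, so they need a separate statement.

**Proposition 1.** *Fix the currents and $\eta>0$, and replace (2) by*

$$W^{(k+1)}=W^{(k)}-\tfrac\eta2\nabla_W\big(D\phi(\mathbf x^{(k)}(T))-y_*^{(k)}\big)^2,\qquad D\in\mathbb R^{1\times n}.$$

*Then Theorem 1 and claims 1 and 3 of Theorem 2 hold for almost all $W^{(1)}$, $\mathbf x_0$, $D$ and targets $y_*^{(k)}$.*

## 5 Wider models require proportionally more trials

The dependence of (4) on width is necessary. An input can carry the sum of the recurrent currents of several trials. On each of these trials, a wide model can simulate the *other* trials and subtract them from the sum. This is the side-information idea used in index coding [18].

**Theorem 3.** *For almost all factors, the following hold.*

1. *Let $M=(1,0,\dots,0)$. For all $\tilde n\ge n$ and $m\geq1$, some exact fit of width $\tilde n$ with $m$ free signals is unfaithful on $\min\{K,m\lceil\tilde n/n\rceil\}$ trials.*

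2. *Suppose $W_0$ is invertible and $\mathbf v^{(k)}=B\xi(t)+\mathbf w^{(k)}(t)$, with $\xi$ and $\mathbf w^{(k)}$ analytic. Suppose the entries of $B\in\mathbb R^n$ are linearly independent over $\mathbb Q$, and $\xi$ satisfies no algebraic differential equation over the base field generated by the $\mathbf w^{(k)}$. Then the bound (4) can be divided by two.*

*Under the hypotheses of both claims, for $m=1$ the largest possible number of unfaithful trials is exactly $\min\{K,\lceil\tilde n/n\rceil\}$.*

By Hölder's theorem, $\xi(t)=\Gamma(1+t)$ with $\mathbf w^{(k)}=0$ is an admissible input.

For two trials with the same currents, the construction needs only one extra neuron and one extra signal. The resulting model has the same input, readout and initial state on both trials, and it fits the recording perfectly. Yet it contains $W^{(2)}$ on the first trial and $W^{(1)}$ on the second, so it reports the weight change with the opposite sign.

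All proofs are in the Supplementary Material.

## 6 Discussion

**Summary.** In noise-free tanh networks, generic low-tensor-rank learning turns a problem in which every weight matrix fits into one with an essentially unique solution. The number of trials that a fit can misrepresent is of order $m\tilde n/n$ for $\tilde n\ge n$. Input dimension and model width should therefore be controlled together.

**Limitations and future work.** These are uniqueness results. Claim 3 of Theorem 2 gives no rate, and we expect recovery from one neuron to be very ill-conditioned. We give no efficient algorithm, and the theorems do not certify an approximate fit to noisy data such as that of [1]. The proofs use the tanh nonlinearity, a known common time constant and analytic inputs. The exact maximum number of unfaithful trials remains open for general inputs and general $m$.

**Broader impact.** The results separate two reasons why inferred plasticity may be wrong. One is limited measurement precision. The other is structural ambiguity, which persists with perfect measurements but, under our assumptions, is removed by enough trials.

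# Supplementary Material

## A Preliminaries

### A.1 Results used

Let $L\subset\mathcal M$ be a base field. Both fields have constants $\mathbb C$. We write $\mathrm d$ for the Kähler differential of $\mathcal M$ over $L$.

**(F1)** [10] If analytic functions $g_1,\dots,g_q$, with $q\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_q,e^{g_1},\dots,e^{g_q})\ge q+1$.

**(F2)** [11, Theorem 1] Let $f_b\neq0$ and $g_b$, for $b\le q$, be elements of $\mathcal M$ with $\dot f_b/f_b+\dot g_b\in L$. If the forms $\mathrm df_b/f_b+\mathrm dg_b$ are linearly independent over $\mathbb C$, then the $f_b$ and $g_b$ generate a field of transcendence degree at least $q$ over $L$.

**(F3)** [11, Proposition 4] If $e_j\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum_je_j\,\mathrm df_j/f_j+\mathrm dg=0$, then $g$ and all the $f_j$ are algebraic over $L$, and hence lie in $L$.

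**(F4)** [19, Proposition 5.23] Let $A\subset A'$ be integral domains, with $A'$ a finitely generated $A$-algebra. There is $0\ne f\in A$ such that every homomorphism $A\to\mathbb C$ that does not annihilate $f$ extends to $A'$.

**(F5)** [4] Let the real pairs $(\alpha_i,x_i)$, with $\alpha_i\ne0$, be distinct up to an overall sign. Then $1$ and the functions $s\mapsto\tanh(\alpha_is+x_i)$ are linearly independent over $\mathbb C$. Indeed, after making all $\alpha_i$ positive, a term with maximal $\alpha_i$ is the only one with a pole at $(\mathrm i\pi/2-x_i)/\alpha_i$.

### A.2 The lifted system

Introduce independent variables $X_i,Y_i$, and put $Z_i=(Y_i-1)/(Y_i+1)$. The *lifted system* of a network is

$$\dot X=-X+WZ+\mathbf v,\qquad \dot Y_i=2Y_i\dot X_i. \tag{5}$$

The pair $(\mathbf x,E)$ solves it. For any solution, $\theta=\frac12\log Y$ differs from $X$ by a constant vector $\beta=\theta-X$. Hence $\theta$ solves the original network with currents $\mathbf v+\beta$.

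For a field $F\subset\mathcal M$, let $\mathcal A_F=F[X_i,\,Y_i^{\pm1},\,(1+Y_i)^{-1}]$, with $i$ ranging over all neurons. Let $\mathcal D$ denote differentiation along (5), acting on coefficients as $d/dt$. If $G$ vanishes at $(\mathbf x,E)$, then so does $\mathcal DG$.

## B Relations between firing rates

### B.1 Proof of Lemma 1

Let
$$\Lambda=\{\ell\in\mathbb Z^n:\ \ell\cdot\mathbf x\text{ is algebraic over }L(E)\}.$$
Both $\Lambda$ and $\Lambda_0$ are saturated subgroups of $\mathbb Z^n$. Take a basis $\ell_1,\dots,\ell_q$ of $\Lambda$ and put $p_b=\ell_b\cdot\mathbf x$.

**Claim.** *If $\{E^\gamma\}_{\gamma\in\Gamma}$ is a minimal linearly dependent family over $L(p)$, then $\Gamma$ lies in one coset of $\Lambda$.*

Translate $\Gamma$ so that it contains $0$, and write the relation as
$$\sum_{\gamma\in\Gamma}f_\gamma(p)E^\gamma=0, \tag{6}$$
where the $f_\gamma$ are polynomials over $L$. By minimality, no nonempty proper subsum vanishes. Suppose that some $\gamma_*\in\Gamma$ lies outside $\Lambda$. We will show that (6) survives the addition of very large complex bias currents, and that these split the sum.

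*Step 1: large biases.* Let $G=(G_1,\dots,G_g)$ generate the ideal of $(\mathbf x,E)$ in $\mathcal A_L$. There are matrices $H,Q$ over $\mathcal A_L$ with
$$\mathcal DG=HG,\qquad \sum_\gamma f_\gamma\big((\ell_b\cdot X)_b\big)Y^\gamma=QG. \tag{7}$$

Let $A_0\subset\mathcal M$ be the $\mathbb C$-algebra generated by the coefficients of $G$ and by all $p_b$, $E_i^{\pm1}$ and $(1+E_i)^{-1}$. Since $\gamma_*\cdot\mathbf x$ is transcendental over $A_0$, the ring $A_0[\gamma_*\cdot\mathbf x]$ is a polynomial ring. Apply (F4) to $A_0[\gamma_*\cdot\mathbf x]\subset A_0[\mathbf x]$ to obtain a nonzero polynomial $f$.

Choose a time $t_0$ at which all coefficients above are regular, and at which the leading coefficient of $f$ and every nonempty proper subsum of (6) are nonzero. Evaluate $A_0$ at $t_0$, send $\gamma_*\cdot\mathbf x$ to a large complex number, and extend the homomorphism. Writing the image of $\mathbf x$ as $\mathbf x(t_0)-\beta$, we obtain a sequence $\beta^\nu\in\mathbb C^n$ with
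$$G\big(t_0;\mathbf x(t_0)-\beta^\nu,E(t_0)\big)=0,\qquad \ell_b\cdot\beta^\nu=0,\qquad \mu_\nu:=\max_{\gamma\in\Gamma}|\gamma\cdot\beta^\nu|\to\infty.$$

Pass to a subsequence along which each $\gamma\cdot\beta^\nu/\mu_\nu$ has a limit $\lambda_\gamma$. We may also assume that each coordinate $\beta_i^\nu$ is either always zero, or nonzero with $\beta^\nu_i/|\beta_i^\nu|\to\omega_i$.

*Step 2: a direction of complex time that avoids the poles.* Choose $|\zeta|=1$ so that each half-line $x_i(t_0)+\zeta\omega_i[0,\infty)$ is non-vertical and misses the poles of $\tanh$. This excludes only countably many $\zeta$. The poles lie on the imaginary axis, so a thin sector around each half-line stays at positive distance from them. Hence there is $\kappa>0$ such that, for large $\nu$, all points $x_i(t_0)+s\zeta\beta^\nu_i$ with $s\ge0$ are at distance at least $2\kappa$ from the poles.

Use the time variable $\sigma=1-e^{-(t-t_0)}$. Along $\sigma=s\zeta$, solve
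$$(1-\sigma)\frac{d\rho}{d\sigma}=-\mathbf x(t_0)-\rho+W\phi\big(\mathbf x(t_0)+\sigma\beta^\nu+\rho\big)+\mathbf v(t),\qquad\rho(0)=0.$$
The function $\tanh$ is bounded on the set of points at distance at least $\kappa$ from its poles. For small $s$, the right side is therefore bounded uniformly in $\nu$ as long as $\|\rho\|_\infty\le\kappa$. It follows that $\rho$ exists for $0\le s\le s_0$ and satisfies $\|\rho\|_\infty\le Cs\le\kappa$, with $s_0$ and $C$ independent of $\nu$.

*Step 3: the limit.* Put $\theta=\mathbf x(t_0)+\sigma\beta^\nu+\rho$. Since $d\sigma/dt=1-\sigma$, the pair $(X,Y)=(\theta-\beta^\nu,e^{2\theta})$ solves (5), and it starts at a zero of $G$. Shrink $s_0$ so that the coefficients in (7) are holomorphic along the path. Uniqueness for the linear equation $\mathcal DG=HG$ gives $G=0$ along the path. Therefore
$$\sum_\gamma f_\gamma\big(t;(p_b(t_0)+\ell_b\cdot\rho)_b\big)\,E(t_0)^\gamma\,e^{2\sigma\gamma\cdot\beta^\nu+2\gamma\cdot\rho}=0.$$

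Fix $s\ge0$, set $\sigma=s\zeta/\mu_\nu$, and let $\nu\to\infty$. Then $t\to t_0$ and $\rho\to0$, so
$$\sum_\gamma f_\gamma(t_0;p(t_0))\,E(t_0)^\gamma\,e^{2s\zeta\lambda_\gamma}=0\qquad\text{for all }s\ge0.$$
Distinct exponentials are linearly independent, so the subsum of (6) over $\{\gamma:\lambda_\gamma=0\}$ vanishes at $t_0$. This subsum contains $\gamma=0$, and it is proper because some $|\lambda_\gamma|=1$. This contradicts the choice of $t_0$ and proves the claim.

*Step 4: transcendence degrees.* Applying the claim to $\{1,E^\ell\}$ gives $\Lambda_0\subset\Lambda$. Every linear relation is a sum of relations with minimal support, so all relations between the $E^\gamma$ over $L(p)$ split according to cosets of $\Lambda$. The monomials corresponding to a basis of a complement of $\Lambda$ are therefore algebraically independent over $L_1=L(p,E^{\ell_1},\dots,E^{\ell_q})$. Since $p$ is algebraic over $L(E)$,
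$$\operatorname{trdeg}_LL(E)=n-q+\operatorname{trdeg}_LL_1. \tag{8}$$
Put $d=q-\operatorname{rank}\Lambda_0$. The left side of (8) is at most $n-\operatorname{rank}\Lambda_0$, so $\operatorname{trdeg}_LL_1\le d$.

Choose the basis so that $\ell_{d+1},\dots,\ell_q$ generate $\Lambda_0$. Consider the $d$ forms $\mathrm dE^{\ell_b}/E^{\ell_b}-2\,\mathrm dp_b$ with $b\le d$. If some $\ell\in\Lambda_0$ has $g=\ell\cdot\mathbf x\notin L$, include $\mathrm dg$ as well. Note that then $g\in L_1$ and $\dot g\in L$.

These forms are linearly independent over $\mathbb C$. Given a relation, write the first $d$ coefficients as $\sum_jn_{bj}e_j$, with integers $n_{bj}$ and rationally independent $e_j$. By (F3), $\sum_{b\le d}n_{bj}\ell_b\in\Lambda_0$ for each $j$, so all $n_{bj}$ vanish. The coefficient of $\mathrm dg\neq0$ then vanishes too.

By (F2), $\operatorname{trdeg}_LL_1\ge d$, and it would be at least $d+1$ if such a $g$ existed. Both assertions follow. ∎

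### B.2 Two consequences

**Lemma 2.** *Let $L$ be the base field generated by finitely many functions. The real analytic functions $g$ with $g\in L$ and $e^{2g}\in L$ have only countably many distinct derivatives.*

*Proof.* List the generators and all their derivatives in a sequence. Each such pair $(g,e^{2g})$ is algebraic over the field generated over $\mathbb C$ by the first $j$ terms, for some $j$. For fixed $j$ these $g$ form a $\mathbb Q$-vector space, whose dimension modulo constants is at most $j$ by (F1). ∎

**Lemma 3.** *Consider one trial of two networks with equal outputs and with currents in a base field $L$. Suppose that, in the first network, $M\ne0$, $W$ has no zero entry, the functions $x_i$ are distinct up to sign, and some $E_i\notin L$. Then the second network is a faithful fit of the first.*

*Proof.* We begin with a fact about any network with currents in $L$. Write $z_j=\tanh x_j$. If $\sum_j\mu_jz_j\in L$ with real constants $\mu_j$, then
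$$\sum_{j:\,x_j=x_i}\mu_j-\sum_{j:\,x_j=-x_i}\mu_j=0\qquad\text{whenever }E_i\notin L. \tag{9}$$

To see this, choose $\alpha\in\mathbb R^n$ orthogonal to $\Lambda_0$, with $\alpha_i\ne0$ exactly when $E_i\notin L$. This is possible because $\Lambda_0$ is saturated. If $x_j=\pm x_i$, then $\alpha_j=\pm\alpha_i$. By Lemma 1, $L(E)$ is purely transcendental over $L$, generated by the monomials of a basis complementary to $\Lambda_0$. So for each real $s$, the map $E_j\mapsto e^{2s\alpha_j}E_j$ is an automorphism of $L(E)$ over $L$. Consequently $\sum_j\mu_j\tanh(x_j(t)+s\alpha_j)$ does not depend on $s$. Choose $t$ so that $x_i(t)=\pm x_j(t)$ holds only when it holds identically. Then (F5) gives (9).

Now suppose that $E_j\in L$ for some neuron of the first network. Lemma 1 gives $x_j\in L$, so $(W\mathbf z)_j=\dot x_j+x_j-v_j\in L$. By (9), $W_{ji}=0$ for a neuron $i$ with $E_i\notin L$, which is excluded. Hence no $E_i$ lies in $L$.

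Put $S_{ji}=\pm1$ if $\tilde x_j=\pm x_i$, and $S_{ji}=0$ otherwise. We apply (9) to the disjoint union of the two networks. The identity $M\mathbf z-\tilde M\tilde{\mathbf z}=0$ gives $M=\tilde MS$, so $S\ne0$. Whenever $S_{ji}\ne0$, subtracting the equations of the two matching neurons gives $S_{ji}(W\mathbf z)_i-(\tilde W\tilde{\mathbf z})_j\in L$. Hence
$$S_{ji}W_{il}=(\tilde WS)_{jl}\qquad\text{for all }l.$$
The left side is nonzero, so every column of $S$ is nonzero. For each $i$, choose one $j$ with $S_{ji}\ne0$ and set $\Pi_{ij}=S_{ji}$, with zeros elsewhere. This gives (3). ∎

## C Generic learning makes the trials independent

Let $L_v$ be the base field on $(0,T)$ generated by the true currents. Theorem 1 will follow from one condition, which is inherited by every subset of the trials:

**(N)** No $W^{(k)}$ has a zero entry, and the $nK$ functions $E_i^{(k)}$ are algebraically independent over $L_v$.

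**Lemma 4.** *Condition (N) holds for almost all factors in (2), and for almost all parameters in Proposition 1.*

*Proof.* Each weight is an analytic function of the parameters and is not identically zero. For gradient descent, this is seen by choosing targets that produce no updates. So almost surely no weight vanishes.

Apply Lemma 1 to the disjoint union of the $K$ trials. If independence fails, there are $\ell_k\in\mathbb Z^n$, not all zero, such that $g=\sum_k\ell_k\cdot\mathbf x^{(k)}$ and $e^{2g}$ both lie in $L_v$. By Lemma 2, the number
$$\dot g(0)=\sum_k\ell_k\cdot\big(-\mathbf x_0+W^{(k)}\phi(\mathbf x_0)+\mathbf v^{(k)}(0)\big)$$
then belongs to a countable set that does not depend on the parameters. There are countably many choices of $(\ell_k)$, and level sets of a nonconstant analytic function are null. It remains to show that $\dot g(0)$ is nonconstant.

Under (2), it equals a constant plus the nonzero cubic form
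$$\sum_{r,k}c_r^{(k)}(\ell_k\cdot\mathbf a_r)(\mathbf b_r\cdot\phi(\mathbf x_0)).$$

For gradient descent, let $k$ be the last trial with $\ell_k\ne0$. If $k=1$, vary $W^{(1)}$. Otherwise take $W^{(1)}=0$ and $D=\ell_k^T$, and choose the first $k-2$ targets to produce no updates. With $\mathbf x=\mathbf x^{(k-1)}$,
$$\frac{\partial\dot g(0)}{\partial y_*^{(k-1)}}=\eta\Big(\sum_i\ell_{k,i}^2\,\phi'(x_i(T))\Big)\int_0^Te^{t-T}\,\phi(\mathbf x(t))\cdot\phi(\mathbf x_0)\,dt.$$
This is positive when all entries of $\mathbf x_0$ are large and positive. ∎

## D Proof of Theorem 1

Assume (N) and fix an exact fit. Put $N=n+\tilde n$ and $J=2N-1$. Let $F_j$ be the field generated over $\mathbb R$ by the true currents, all their derivatives, and the derivatives of the free signals of orders $0,\dots,j-1$. Differentiation maps $F_j$ into $F_{j+1}$, all currents lie in $F_1$, and
$$\operatorname{trdeg}_{F_0}F_J\le mJ. \tag{10}$$

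Call trial $k$ *absorbed* if all $x_i^{(k)}$ and $E_i^{(k)}$ are algebraic over $F_J$. By (N) and (10), at most $mJ/n$ trials are absorbed, which is the number in (4). We show that the fit is faithful on every other trial. Fix such a trial and drop its index.

**Step 1: a dimension stabilizes.** Let $P=(\mathbf x,\tilde{\mathbf x},E,\tilde E)$. This vector of $2N$ functions solves the lifted system of the union of the two networks. Put $d_j=\operatorname{trdeg}_{F_j}F_j(P)$.

The nonzero element $O=MZ-\tilde M\tilde Z$ vanishes at $P$, and the trial is not absorbed. Therefore
$$2N-1\ge d_0\ge d_1\ge\dots\ge d_J\ge1.$$
There are $2N$ terms, so $d_j=d_{j+1}$ for some $j<J$. Put $e=2N-d_j$.

**Step 2: an invariant manifold.** In characteristic zero, there are $G_1,\dots,G_e\in\mathcal A_{F_j}$ that vanish at $P$ and have linearly independent gradients there.

Localize $\mathcal A_{F_{j+1}}$ at the prime ideal of elements vanishing at $P$. The result is a regular local ring of dimension $2N-d_{j+1}=e$. The gradient condition makes the $G_a$ independent modulo the square of the maximal ideal, so they generate that ideal. Both $\mathcal DG_a$ and $O$ belong to it. Clearing denominators gives
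$$\Delta\,\mathcal DG=HG,\qquad \Delta\,O=QG,\qquad\Delta(P)\ne0, \tag{11}$$
where $\Delta$ and the entries of $H$ and $Q$ lie in $\mathcal A_{F_{j+1}}$.

Some coordinate of $(\mathbf x,E)$ is transcendental over $F_j$. There is therefore an $F_j$-derivation of $F_j(P)$ that does not annihilate it. Applying this derivation to $P$ gives a vector $\tau$ of real meromorphic functions such that $\nabla G(P)\tau=0$ and that coordinate of $\tau$ is nonzero.

Choose $t_0$ at which all these functions and coefficients are regular. We also require $\Delta(P)$, some $e\times e$ minor of $\nabla G(P)$, and the chosen coordinate of $\tau$ to be nonzero at $t_0$. The implicit function theorem gives a real analytic arc $\varepsilon\mapsto P^\varepsilon$ in $\{G(t_0;\cdot)=0\}$, passing through $P(t_0)$ with tangent $\tau(t_0)$.

Solve the lifted system from $P^\varepsilon$ at time $t_0$. For small $|\varepsilon|$, on a fixed interval $I'$ around $t_0$, we have $\Delta\ne0$ and $Y>0$. By (11), $G=0$ and $O=0$ along these solutions.

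Taking $\frac12\log Y$ as in A.2 gives trajectories $\mathbf x^\varepsilon$ and $\tilde{\mathbf x}^\varepsilon$, analytic in $(t,\varepsilon)$. They have equal outputs. They solve the two networks with the *same weights* and with additional constant currents $\beta^\varepsilon$ and $\tilde\beta^\varepsilon$. At $\varepsilon=0$ they are the original trajectories, and the choice of $\tau$ gives
$$\big(\partial_\varepsilon\mathbf x^\varepsilon(t_0),\ \partial_\varepsilon\beta^\varepsilon\big)\big|_{\varepsilon=0}\ne0. \tag{12}$$

**Step 3: the inputs do not encode the deformed trajectories.** Suppose $\dot{\mathbf x}^\varepsilon$ did not depend on $\varepsilon$. Then $\mathbf h=\partial_\varepsilon\mathbf x^\varepsilon|_{\varepsilon=0}$ would be constant in time, and differentiating the network equation would give
$$0=-\mathbf h+W\big(\mathbf h\odot\phi'(\mathbf x)\big)+\partial_\varepsilon\beta^\varepsilon|_{\varepsilon=0}.$$
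By (N), the functions $1,\phi'(x_1),\dots,\phi'(x_n)$ are linearly independent and $W$ has no zero entry. So $\mathbf h=0$ and $\partial_\varepsilon\beta^\varepsilon|_{\varepsilon=0}=0$, contradicting (12).

Hence $\dot x_i^\varepsilon(t_1)$ is a nonconstant analytic function of $\varepsilon$, for some $i$ and some $t_1\in I'$. Let $L$ be the base field on $I'$ generated by the true currents and the free signals. It contains the deformed currents for every $\varepsilon$. By Lemma 2, for all but countably many $\varepsilon$, the functions $x_i^\varepsilon$ and $e^{2x_i^\varepsilon}$ do not both lie in $L$. The last assertion of Lemma 1 then gives $e^{2x_i^\varepsilon}\notin L$.

**Step 4: matching the neurons.** By (N), the $x_l$ are distinct up to sign, and this persists for small $\varepsilon$. Lemma 3 therefore applies to $(\mathbf x^\varepsilon,\tilde{\mathbf x}^\varepsilon)$ along a sequence $\varepsilon\to0$. There are finitely many pairs $(\Pi,S)$, so we may take the pair to be constant along the sequence.

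The matrix identities in (3) do not involve $\varepsilon$. The identities between trajectories pass to the limit on $I'$ and extend to $[0,T]$ by analyticity. The fit is faithful on this trial. ∎

## E Proofs of Theorem 2 and Proposition 1

*Proof of claim 1.* Restrict to the trials of one condition. The fit uses $m$ free signals on these trials, and (4) is less than $4m$, so it is faithful on at least one of them. Hence $\tilde n=n$, and (3) holds on that trial with a signed permutation $\Pi$. Since $\phi$ is odd, comparing the two network equations gives $\mathbf v=\Pi\tilde{\mathbf v}$ for this condition.

This holds for every condition, so the fit uses no free signals. By Theorem 1 with $m=0$, it is faithful on every trial, with signed permutations $\Pi_k$. Each satisfies $\Pi_k\tilde{\mathbf x}_0=\mathbf x_0$. The only signed permutation fixing $\mathbf x_0$ is the identity, so all the $\Pi_k$ coincide. ∎

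*Proof of claim 2.* For almost all factors, their entries are algebraically independent over the countable field $\mathbb Q(W_0)$. Since $R\le n^2$, we may also assume that the matrices $\mathbf a_r\mathbf b_r^T$ are linearly independent.

By Theorem 1, the fit is faithful on $K'\ge\tilde n^2+2\tilde nR$ trials. Suppose its learning rank is at most $R-1$. Its weights on these trials are then integer polynomials in $\tilde n^2+(R-1)(2\tilde n+K')$ real numbers. By (3), so are the true weights on these trials.

The $RK'$ corresponding numbers $c_r^{(k)}$ can be recovered from the true weights by linear algebra over the field $\mathbb Q(W_0,\mathbf a,\mathbf b)$, and they are algebraically independent over that field. Thus
$$RK'\le\tilde n^2+(R-1)(2\tilde n+K').$$
This gives $K'\le\tilde n^2+2\tilde n(R-1)$, a contradiction. ∎

*Proof of claim 3.* Otherwise there is a sequence of models, with $\delta\to0$, whose weight tensors stay at distance at least $\varepsilon$ from all signed permutations of $\mathbf W$. By compactness and Montel's theorem, a subsequence has convergent parameters and inputs that converge uniformly on $[0,T]$ to analytic limits. The outputs converge uniformly, so the limit model is an exact fit. This contradicts claim 1. ∎

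The proofs of Theorem 1 and of claims 1 and 3 use the true weights only through (N). Almost every $\mathbf x_0$ has nonzero entries with distinct absolute values. Proposition 1 therefore follows from Lemma 4. ∎

## F Proof of Theorem 3

*Proof of claim 1.* Put $s=\lceil\tilde n/n\rceil$, so that $(s-1)n+1\le\tilde n$. Divide $\min\{K,ms\}$ trials into at most $m$ groups of size at most $s$. For each group $\mathcal G$, use the free signal
$$\tilde u_{\mathcal G}=\sum_{l\in\mathcal G}\big(W^{(l)}\phi(\mathbf x^{(l)})\big)_1.$$

On trial $k\in\mathcal G$, the fit runs one copy of the true network of each trial $l\in\mathcal G\setminus\{k\}$, with its true currents. It also has one readout neuron, which starts at $x_{0,1}$ and follows
$$\dot{\tilde x}_1=-\tilde x_1-\sum_{l\in\mathcal G\setminus\{k\}}\big(W^{(l)}\phi(\mathbf x^{(l)})\big)_1+\tilde u_{\mathcal G}+v_1^{(k)}.$$
The sum is supplied by synapses from the copies. All remaining neurons stay at zero. Then $\tilde x_1=x_1^{(k)}$, so the output is exact.

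By (N), no neuron of this fit equals $\pm x_2^{(k)}$, so the fit is unfaithful on trial $k$. On trials outside the groups, use the true network padded with silent neurons. ∎

*Proof of claim 2.* For almost all factors, (N) holds and every $W^{(k)}$ is invertible. We show that all $2nK$ functions $x_i^{(k)},E_i^{(k)}$ are then algebraically independent over $L_v$. By (10), at most $mJ/(2n)$ trials are absorbed, and the rest of Section D is unchanged.

Let $L_0$ be the base field generated by the $\mathbf w^{(k)}$, and let $\mathcal K=L_0(\mathbf x,E)$, with all trials included. The derivatives $\xi,\dot\xi,\ddot\xi,\dots$ are algebraically independent over $\mathcal K$. Otherwise one of them would be algebraic over the field generated by $\mathcal K$ and the preceding ones. The algebraic closure of that field in $\mathcal M$ would be closed under differentiation, would contain $\xi$, and would have finite transcendence degree over $L_0$. This contradicts the hypothesis on $\xi$.

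It therefore suffices to show that the ideal $\mathfrak p\subset\mathcal A_{L_0}$ of elements vanishing at $(\mathbf x,E)$ is zero. We use a Lie bracket argument of the kind familiar from controllability. Put
$$\mathcal T_{ki}=\partial_{X_{ki}}+2Y_{ki}\partial_{Y_{ki}},\qquad \mathcal B=\sum_{k,i}B_i\mathcal T_{ki},$$
and write $\mathcal D=\mathcal D_0+\xi\mathcal B$. Since $\xi$ is transcendental over $\mathcal K$, both $\mathcal D_0$ and $\mathcal B$ preserve $\mathfrak p$.

On $L_0[X]Y^\gamma$, the operator $\mathcal B$ is the scalar $2\sum_iB_i\sum_k\gamma_{ki}$ plus a locally nilpotent operator. So $\mathfrak p\cap L_0[X,Y^{\pm1}]$ splits into generalized eigenspaces of $\mathcal B$. By rational independence, the eigenvalue determines each sum $\sum_k\gamma_{ki}$. Hence each $\mathcal H_i=2\sum_kY_{ki}\partial_{Y_{ki}}$ preserves $\mathfrak p$. So do the iterated commutators
$$(\operatorname{ad}\mathcal H_i)^r\mathcal D_0=\sum_k(\mathcal H_i^rZ_{ki})\,\mathcal U_{ki},\qquad \mathcal U_{ki}=\sum_jW^{(k)}_{ji}\mathcal T_{kj},\qquad r\ge1.$$

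For $G\in\mathfrak p$, evaluation at $(\mathbf x,E)$ gives
$$\sum_k\phi^{(r)}\big(x_i^{(k)}\big)\,(\mathcal U_{ki}G)(\mathbf x,E)=0\qquad\text{for all }r\ge1,$$
where $\phi^{(r)}$ is the $r$th derivative of $\phi$. By (N), the numbers $x_i^{(k)}(t)$, for $k\le K$, are distinct outside a discrete set of times. Taylor's formula and (F5) then give $\mathcal U_{ki}G\in\mathfrak p$. Since $W^{(k)}$ is invertible, every $\mathcal T_{kj}$ preserves $\mathfrak p$.

If $\mathfrak p\ne0$, splitting into joint generalized eigenspaces of the $\mathcal T_{kj}$ yields a nonzero element $f(X)Y^\gamma\in\mathfrak p$. Hence $f\in\mathfrak p$. The $\mathcal T_{kj}$ act on $f$ as partial derivatives, so $\mathfrak p$ contains a nonzero element of $L_0$, which is impossible. Thus $\mathfrak p=0$. ∎

Finally, for $m=1$ the integer part of $(2n+2\tilde n-1)/(2n)$ is $\lceil\tilde n/n\rceil$. The bounds of the two claims therefore coincide, which completes the proof of Theorem 3. ∎
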